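# A Minimal-Submanifold Perspective of the Gauss–Newton Method: Complex Weights in Place of Output Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the undamped Gauss–Newton flow of an underparameterized neural network can do without a large output scale. With real weights, we show that neurons can collide in finite time with positive probability at every scale. With complex weights and a holomorphic activation, the output manifold is minimal, and the flow for the quadratic loss contracts its volume at an exactly constant rate. Consequently, for polynomial networks of any depth and for shallow tanh networks on generic rational inputs, the flow exists for all time from almost every initialization, at every scale and for all labels. For almost all complex labels, it converges geometrically to a nondegenerate local minimizer in the output space. For realizable labels, we compute exactly the volume of the initial predictors whose residual stays below $Re^{-t}$. It is at least that of a linear model, even when the Gram matrix of the teacher is singular.

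## 1 Introduction

Gauss–Newton preconditioning is attractive in deep learning because it removes the conditioning of the Jacobian from the training dynamics. For underparameterized networks, Cayci (2024) makes this precise by identifying the undamped flow with a Riemannian gradient flow on the output manifold. The resulting rate does not involve the smallest eigenvalue $4\lambda_0^2$ of the initial Gram matrix. The hypotheses do involve it: to keep the manifold nearly flat and its metric nondegenerate, the output scale $\alpha$ must be at least of order $\lambda_0^{-2}$.

This raises a question: *which part of the curvature must be controlled for the flow to survive, and can it be controlled without scaling?* We show that the mean curvature is the relevant part, and that it vanishes when the weights are complex. An arbitrarily small complex perturbation of the initialization then prevents breakdown.

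### 1.1 Main Contributions

• **Gauss–Newton with real weights.** For shallow tanh networks and an open cone of labels, the flow ends in a neuron collision with probability at least a constant times $\min\{1,\alpha^{-d/2}\}$ (Theorem 1).

• **Gauss–Newton with complex weights.** The following results hold for every $\alpha>0$.

- *Non-degeneracy.* For any holomorphic network whose Gram matrix is nonsingular somewhere, the flow almost never reaches a singular Gram matrix in finite time (Theorem 5). For algebraic networks, it almost always exists for all time (Theorem 7).
- *Convergence.* For algebraic networks and almost all labels, the weights converge geometrically (Theorem 9). With full column rank, every nondegenerate local minimizer attracts the full-step iteration, however large its residual (Corollary 10).
- *Conditioning-independent bounds.* We obtain an exact volume law for convergence to a teacher (Theorem 11) and lower bounds on the local rate under label noise (Theorem 12).

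### 1.2 Related Works

**Analysis of the Gauss–Newton method.** Zheng et al. (2026) extend the analysis of Cayci (2024) to Hilbert spaces, under a smallness condition that again involves $\lambda_0^{-2}$. Arbel et al. (2023) identify finite-time blow-up as the obstacle in the overparameterized regime, and Transtrum et al. (2011) describe the boundaries of real model manifolds. For square systems, Newton trajectories are straight in the output space, which leads to the almost-everywhere convergence theory of Hirsch and Smale (1979). This structure is lost for overdetermined systems. There, the results of Dedieu and Shub (2000) and Zeng (2005) are local and need a small residual. To our knowledge, Theorems 7 and 9 are the first almost-everywhere results for the undamped flow on general overdetermined polynomial systems.

**Optimization over the complex numbers.** The closest result is that of Qi et al. (2020): the nearest point of a complex variety almost never lies in a given proper subvariety. We prove that entire trajectories avoid it. Nitta (2013) shows that complex weights turn many hierarchical local minima into saddles, and Gracyk (2026) studies Kähler metrics for complex networks.

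Our geometric tools are classical. The pairing of curvatures is due to Andreotti and Frankel (1959), and the divergence identity is the one behind the monotonicity formula for minimal submanifolds. Lemma 4 adapts an idea of Aizenman (1978).

### 1.3 Notation

We equip $\mathbb C^n$ with the real inner product $\langle u,v\rangle=\operatorname{Re}u^*v$, to which all gradients and Hessians refer. $B(a,r)$ is a closed ball, and $\omega_k=\pi^k/k!$ is the volume of the unit ball of $\mathbb C^k$. We write $A^+$ for the pseudoinverse, $\sigma_k(A)$ for the $k$-th singular value, $\operatorname{vol}$ for Riemannian volume, and $\mathcal H^s$ for Hausdorff measure.

## 2 Problem Setting and the Gauss–Newton Dynamics

### 2.1 Supervised Learning Setting

Consider inputs $x_1,\dots,x_n\in\mathbb R^d$ and a feedforward network $\varphi(x;w)$ with $p<n$ trainable weights. Given a real initialization $w_{\rm init}$ and a scale $\alpha>0$, let
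$$f(w)=\big(\varphi(x_j;w)-\varphi(x_j;w_{\rm init})\big)_{j\le n},\qquad F=\alpha f,\qquad J=\mathrm DF.$$

**Complex weights.** We assume that $f$ extends holomorphically to a connected open set $\Omega\subset\mathbb C^p$ containing $w_{\rm init}$. For tanh or sigmoid, $\Omega$ is the full-measure set on which no pre-activation is a pole. Let $k\ge1$ be the maximal complex rank of $J$, and let $\Omega_k$ be the set where it is attained. Then $\Omega\setminus\Omega_k$ is a proper analytic subset.

**Loss.** The loss $g:\mathbb C^n\to\mathbb R_+$ is smooth, with $\nu I\preccurlyeq\nabla^2g\preccurlyeq\mu I$ and $\nu>0$. The *quadratic loss* is $g(z)=\frac12\|z-y\|^2$.

**Assumption 1 (Algebraic networks).** One of the following holds.

- (a) $f$ is a polynomial map on $\Omega=\mathbb C^p$.
- (b) $k=p$ and $f=\tilde f\circ\Gamma$, where $\Gamma:\Omega\to U$ is a holomorphic covering of a Zariski-open set $U\subset\mathbb C^p$, and $\tilde f$ is rational without poles on $U$.

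Case (a) covers polynomial activations at any depth, with no condition on the data.

Case (b) covers the shallow network $\varphi(x;w)\propto\sum_{i\le m}c_i\tanh(w_i^\top x)$ with frozen signs $c_i$, on rational inputs. Indeed, if $Q$ is a common denominator of the inputs, then $f$ is rational in the variables $e^{w_{il}/Q}$. Moreover, $k=p$ for all inputs outside a proper analytic subset, by Lemma 13.

### 2.2 Gauss–Newton Gradient Flow

We study the undamped flow on $\Omega_k$,
$$\dot w_t=-J(w_t)^+\nabla g(F(w_t)),\tag{GN}$$
and denote its maximal existence time by $T$. For real weights and $k=p$, this is the flow in Section 4 of Cayci (2024). The predictor $z_t=F(w_t)$ satisfies $\dot z_t=-P\nabla g(z_t)$, where $P$ is the orthogonal projection onto the range of $J(w_t)$.

In Section 4, $w_{\rm init}$ is fixed and the starting point $w_0$ varies. For the networks above, a statement about almost every $w_0$ holds almost surely for $w_0=w_{\rm init}+\varepsilon\zeta$, where $\zeta$ is a complex Gaussian vector and $\varepsilon>0$ is arbitrary.

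## 3 Gauss–Newton Dynamics with Real Weights

We first show that no output scale makes the real flow safe.

**Theorem 1 (Breakdown at every scale).** *Consider the shallow tanh network with $m\ge2$, frozen Rademacher signs, standard Gaussian $w_0=w_{\rm init}$, and the quadratic loss. Let $n\ge(m-1)d+d(d+1)/2$. For all inputs outside a proper analytic subset, there is a nonempty open cone $\mathcal Y\subset\mathbb R^n$ with the following property. For each $y\in\mathcal Y$, there is $c_0>0$ such that*
$$\mathbb P\Big(T<\infty\ \text{ and }\ \lim_{t\uparrow T}(w_{1,t}-w_{2,t})=0\Big)\ge c_0\min\{1,\alpha^{-d/2}\}\quad\text{for all }\alpha>0.$$

The proof is in Appendix A. The cone is defined by a definiteness condition of the kind introduced by Fukumizu and Amari (2000).

**Remark (The role of $\lambda_0^{-2}$).** In the proof, $\lambda_0$ is comparable to the initial distance between two neurons. The *square* of that distance decreases at a speed of order $1/\alpha$. Hence a scale of order $\lambda_0^{-2}$ is necessary for these initializations.

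## 4 Gauss–Newton Dynamics with Complex Weights: Minimal Submanifolds

### 4.1 Gauss–Newton Dynamics as a Volume-Contracting Flow

Let $\mathcal M\subset\mathbb C^n$ be a complex submanifold of complex dimension $k$, with second fundamental form $II$. For a normal vector $v$ at $z$, the shape operator $S_v$ on $\mathcal T_z\mathcal M$ is defined by $\langle S_vu,u'\rangle=\langle v,II(u,u')\rangle$. If $P$ is the tangent projection, the Riemannian Hessian is
$$\operatorname{Hess}g(z)=P\nabla^2g(z)\big|_{\mathcal T_z\mathcal M}-S_v,\qquad v=-(I-P)\nabla g(z).\tag{1}$$

**Lemma 2 (Paired curvatures).** *The eigenvalues of $S_v$ are $\pm\kappa_1,\dots,\pm\kappa_k$ for some $\kappa_j\ge0$. In particular, $\operatorname{tr}S_v=0$.*

*Proof.* For a local holomorphic parameterization $\psi$, we have $II(\mathrm D\psi\,a,\mathrm D\psi\,a')=(I-P)\mathrm D^2\psi[a,a']$. Thus $II$ is complex bilinear, and
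$$\langle S_v(\mathrm iu),u'\rangle=\langle S_vu,\mathrm iu'\rangle=\langle-\mathrm iS_vu,u'\rangle.$$
Multiplication by $\mathrm i$ therefore maps each eigenspace onto that of the opposite eigenvalue. ∎

We write $\kappa=\max_j\kappa_j$. This quantity can be arbitrarily large, but it does not affect the evolution of volume.

**Proposition 3 (Volume contraction).** *The divergence of $-\operatorname{grad}g$ on $\mathcal M$ lies in $[-2k\mu,-2k\nu]$. For the quadratic loss, its flow $\Phi_t$ satisfies*
$$\operatorname{vol}(\Phi_t(A))=e^{-2kt}\operatorname{vol}(A)\tag{2}$$
*for every measurable set $A$ on which $\Phi_t$ is defined.*

*Proof.* The divergence equals $-\operatorname{tr}\operatorname{Hess}g$. Apply (1), Lemma 2, and Liouville's formula. ∎

A flow that contracts volume at a bounded rate cannot push a set of positive volume into a thin set in finite time.

**Lemma 4 (Avoidance).** *Let $\mathcal V$ be a submanifold of Euclidean space of real dimension $e\ge2$, with a smooth positive measure $\mathfrak m$. Let $\xi$ be a smooth vector field on $\mathcal V$ with flow $\Phi_t$, lifetime $T(\cdot)$, and $\operatorname{div}_{\mathfrak m}\xi\ge-C$. Let $K$ be a compact set disjoint from $\mathcal V$ such that $\mathcal H^{e-1}(K)=0$ and*
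$$\int_{\mathcal V\cap B(a,r)}\|\xi\|\,\mathrm d\mathfrak m\le Cr^e\qquad\text{for all }a\in K,\ 0<r\le r_0.\tag{3}$$
*Then, for almost every $z$ and every $\tau<\infty$,*
$$\inf_{0\le t<\min\{\tau,T(z)\}}\operatorname{dist}(\Phi_t(z),K)>0.$$

*Proof.* Fix $\tau,\delta>0$. Let $A$ be the set of $z$ with $\operatorname{dist}(z,K)\ge\delta$ for which the infimum is zero.

Given $\epsilon>0$, cover $K$ by the interiors of finitely many balls $B(a_j,r_j)$ with $a_j\in K$, $2r_j<\min\{\delta,r_0\}$ and $\sum_jr_j^{e-1}<\epsilon$. Choose smooth $\chi_j\ge0$ that equal $1$ on $B(a_j,r_j)$, vanish outside $B(a_j,2r_j)$, and satisfy $\|\nabla\chi_j\|\le2/r_j$. Along every trajectory from $A$, the function $\chi=\sum_j\chi_j$ rises from $0$ to at least $1$ before time $\tau$.

On the open set $\{T>t\}$, the map $\Phi_t$ is injective with Jacobian at least $e^{-Ct}$. Tonelli's theorem and (3) give
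$$\mathfrak m(A)\le\int_0^\tau\!\!\int_{\{T>t\}}|\langle\nabla\chi,\xi\rangle|\circ\Phi_t\,\mathrm d\mathfrak m\,\mathrm dt\le\tau e^{C\tau}\int_{\mathcal V}\|\nabla\chi\|\|\xi\|\,\mathrm d\mathfrak m\le2^{e+1}C\tau e^{C\tau}\epsilon .$$
Hence $\mathfrak m(A)=0$. Take a countable union over $\tau\uparrow\infty$ and $\delta\downarrow0$. ∎

Our first consequence needs no algebraicity, so it applies to tanh networks of any depth.

**Theorem 5 (Non-degeneracy of the Gram matrix).** *Suppose that $k=p$. For every $\alpha>0$ and almost every $w_0\in\Omega$, the solution of (GN) does not accumulate, in finite time, at a point of $\Omega$ where $J^*J$ is singular. In particular, $T<\infty$ is possible only if the trajectory lies in no compact subset of $\Omega$.*

*Proof.* Give $\mathcal V=\Omega_p$ the metric pulled back by $F$. Its volume is $\mathrm d\mathfrak m=\det(J^*J)\,\mathrm dw$. Locally, $F$ is an isometry onto a complex submanifold, and it maps the vector field $\xi$ of (GN) to $-\operatorname{grad}g$. Proposition 3 gives $\operatorname{div}_{\mathfrak m}\xi\ge-2p\mu$.

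Next,
$$\det(J^*J)\,\xi=-\operatorname{adj}(J^*J)\,J^*\nabla g(F)$$
is locally bounded on all of $\Omega$. So (3) holds with $e=2p$ for each compact $K\subset\Omega\setminus\Omega_p$. A proper complex analytic subset has Hausdorff dimension at most $2p-2$, so $\mathcal H^{2p-1}(K)=0$. Apply Lemma 4 to a countable family of compact sets covering $\Omega\setminus\Omega_p$. ∎

### 4.2 Convergence of the Gauss–Newton Dynamics

To exclude poles and escape to infinity, we apply Lemma 4 in the output space. Let $X$ be the Zariski closure of $F(\Omega)$.

**Lemma 6 (The output variety).** *Under Assumption 1, $X$ is irreducible of dimension $k$. There is a proper algebraic subset $Z\subset X$ such that $\mathcal M=X\setminus Z$ is a complex manifold and $F:F^{-1}(\mathcal M)\to\mathcal M$ is a surjective submersion.*

*Moreover, suppose that $F(w_0)=z_0\in\mathcal M$ and that $z_t=\Phi_t(z_0)$ exists in $\mathcal M$ for all $t\ge0$. Then $T=\infty$ and $F(w_t)=z_t$. If $z_t$ also has finite length and a limit in $\mathcal M$, then $w_t$ converges in $\Omega_k$, and $\|\dot w_t\|\le C\|\dot z_t\|$ for some constant $C$.*

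The proof is in Appendix B. We also use the classical properties of the volume ratio
$$\Theta_a(r)=\frac{\operatorname{vol}(X\cap B(a,r))}{\omega_kr^{2k}},$$
due to Lelong, Stoll and Thie (see Chirka, 1989). For every $a\in\mathbb C^n$ and $r>0$, we have $\Theta_a(r)\le\deg X$. For $a\in X$, we have $\Theta_a(r)\to\operatorname{mult}_aX$ as $r\downarrow0$, where the multiplicity is a positive integer. Note that $\deg X$ does not depend on $\alpha$.

**Theorem 7 (Global existence at every scale).** *Under Assumption 1, for every $\alpha>0$ and every loss $g$ as in Section 2.1, the following hold.*

- *(a) For almost every $z_0\in\mathcal M$, the trajectory $\Phi_t(z_0)$ exists in $\mathcal M$ for all $t\in\mathbb R$.*
- *(b) For almost every $w_0\in\Omega$, we have $T=\infty$.*
- *(c) For the quadratic loss with any $y\in\mathbb C^n$ and almost every $w_0$, the curve $F(w_t)$ has finite length, and so converges.*

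*Proof.* (a) We apply Lemma 4 with $\mathcal V=\mathcal M$, $e=2k$, $\xi=\pm\operatorname{grad}g$, and $K=Z\cap B(0,R)$ for $R\in\mathbb N$. The divergence is bounded by Proposition 3. Condition (3) follows from $\|\xi\|\le\|\nabla g\|$ and $\Theta_a\le\deg X$. The set $Z$ has Hausdorff dimension at most $2k-2$.

Since $\nabla g$ has linear growth, trajectories are bounded on bounded time intervals. On such intervals, almost every trajectory therefore stays in a compact subset of $X\setminus Z$, and can be continued.

(b) The set $F^{-1}(Z)$ is a proper analytic subset of $\Omega$, and submersions pull null sets back to null sets. The claim follows from (a) and Lemma 6.

(c) Let $h=g-\lim_tg(z_t)$. If $h(z_t)$ vanishes at a finite time, the trajectory is constant. Otherwise it stays in the bounded semialgebraic manifold $\mathcal M\cap\{0<h<h(z_0)+1\}$. On such a manifold, the Kurdyka–Łojasiewicz inequality (Bolte et al., 2007) provides a bounded increasing $C^1$ function $\psi$ on some interval $(0,\epsilon_0)$ such that $\psi'(h)\|\operatorname{grad}h\|\ge1$ wherever $h<\epsilon_0$. Hence $\|\dot z_t\|\le-\frac{\mathrm d}{\mathrm dt}\psi(h(z_t))$ for large $t$, and the right side is integrable. ∎

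**Remark (On the hypotheses).** By Theorem 1, part (b) fails for the same tanh networks with real weights. Assumption 1 cannot simply be dropped either. Let $F$ be a Fatou–Bieberbach map of $\mathbb C^2$ whose image omits a ball around $y$, and append a zero coordinate to both. Then $z_t=y+e^{-t}(z_0-y)$, so $T<\infty$ from every start.

From here on, $g$ is the quadratic loss. At a critical point $z\in\mathcal M$, the residual $y-z$ is normal. The Hessian there is $I-S_{y-z}$, with eigenvalues $1\pm\kappa_j$.

**Lemma 8 (Generic labels).** *Under Assumption 1, for almost every $y\in\mathbb C^n$, all critical points of $g|_{\mathcal M}$ are nondegenerate. Moreover, if $z_j\in\mathcal M$, $z_j\to z$ and $\operatorname{grad}g(z_j)\to0$, then $z\in\mathcal M$.*

The proof is in Appendix B. We can now state our main convergence result.

**Theorem 9 (Convergence at every scale).** *Under Assumption 1, fix $\alpha>0$. For almost every $y\in\mathbb C^n$ and almost every $w_0\in\Omega$, the flow (GN) exists for all time and converges to some $w^\star\in\Omega_k$. The predictor $z^\star=F(w^\star)$ is a strict local minimizer of $g$ on $X$, and*
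$$(1-\kappa)I\preccurlyeq\operatorname{Hess}g(z^\star)\preccurlyeq(1+\kappa)I\qquad\text{with }\kappa<1.$$
*For every $0<\beta<1-\kappa$,*
$$\|w_t-w^\star\|=O(e^{-\beta t}),\qquad g(z_t)-g(z^\star)=O(e^{-2\beta t}).$$

*Proof.* Take $y$ as in Lemma 8. By Theorem 7, for almost every $w_0$ the curve $z_t$ has finite length and a limit $z^\star$. Since $\int_0^\infty\|\operatorname{grad}g(z_t)\|^2\mathrm dt\le g(z_0)$, the gradient tends to zero along a sequence of times. By Lemma 8, $z^\star$ is a nondegenerate critical point in $\mathcal M$.

There are countably many such points. Each one with a negative Hessian eigenvalue is a hyperbolic equilibrium whose stable manifold has positive codimension. After discarding a null set of $w_0$, the Hessian at $z^\star$ is therefore positive definite, which means $\kappa<1$.

Linearization at $z^\star$ gives $\|z_t-z^\star\|+\|\dot z_t\|=O(e^{-\beta t})$, and hence the bound on the loss. Lemma 6 transfers the rate to $w_t$. ∎

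The pairing of eigenvalues also matters in discrete time. Consider the iteration
$$G_\eta(w)=w-\eta J(w)^+(F(w)-y).$$

**Corollary 10 (Convergence in discrete time).** *Let $f$ be holomorphic with $k=p$, and let $w^\star\in\Omega_p$ be any local minimizer of $g\circ F$ with nonsingular Hessian. Put $\|u\|_\star=\|J(w^\star)u\|$. Then $\kappa<1$, and for each $\kappa'\in(\kappa,1)$ there is a $\|\cdot\|_\star$-ball around $w^\star$ on which*
$$\|G_\eta(w)-w^\star\|_\star\le\big(1-\eta(1-\kappa')\big)\|w-w^\star\|_\star\qquad\text{for all }\eta\in(0,1].$$
*If Assumption 1 also holds and $(y,w_0)$ is as in Theorem 9, the iteration from $w_0$ converges to the limit of the flow for all sufficiently small $\eta$.*

*Proof.* Positive definiteness and Lemma 2 give $\kappa<1$. Under the identification by $J(w^\star)$, we have $\mathrm DG_1(w^\star)=I-\operatorname{Hess}g(z^\star)=S_{y-z^\star}$, which has norm $\kappa$. This proves the bound for $\eta=1$, and $G_\eta=(1-\eta)\,\mathrm{id}+\eta G_1$ gives the general case. Finally, the flow enters the interior of the ball in finite time, and so does its Euler discretization for small $\eta$. ∎

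**Remark (Large residuals).** Over the reals, a minimizer can repel the full step (Ramsin and Wedin, 1977; Bock et al., 2000). For $F(w)=(w,w^2)$ and $y=(0,-1)$, the global real minimizer $w=0$ has $G_1'(0)=-2$. With complex weights, every Hessian eigenvalue above $2$ is paired with a negative one, so such a point is a saddle.

### 4.3 Conditioning-Independent Bounds

For a linear model and realizable labels, the residual decays exactly as $e^{-t}$. The initial predictors whose residual stays below $Re^{-t}$ then form a ball of volume $\omega_kR^{2k}$. The next theorem shows that neither curvature nor ill-conditioning can reduce this volume.

**Theorem 11 (Exact volume law).** *Under Assumption 1, for every $\alpha>0$, every $y\in X$ and every $R>0$,*
$$\operatorname{vol}\big\{z_0\in\mathcal M:\ \|\Phi_t(z_0)-y\|\le Re^{-t}\ \text{ for all }t\ge0\big\}=\operatorname{mult}_y(X)\,\omega_kR^{2k}.$$
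*If $z_0$ is uniform on $X\cap B(y,R)$, this event has probability $\operatorname{mult}_y(X)/\Theta_y(R)$. This probability is at least $1/\deg X$, and it tends to $1$ as $R\downarrow0$.*

*Proof.* We work on the invariant set of full measure from Theorem 7(a), on which each $\Phi_t$ is a bijection. Let $A_t=\{z_0:\|\Phi_t(z_0)-y\|\le Re^{-t}\}$. By (2),
$$\operatorname{vol}(A_t)=e^{2kt}\operatorname{vol}\big(X\cap B(y,Re^{-t})\big)=\omega_kR^{2k}\,\Theta_y(Re^{-t}).$$
Moreover,
$$\frac{\mathrm d}{\mathrm dt}\|z_t-y\|^2=-2\|P(z_t-y)\|^2\ge-2\|z_t-y\|^2,$$
so $e^t\|z_t-y\|$ is nondecreasing. The sets $A_t$ have finite volume and decrease to the set in the statement. Let $t\to\infty$. ∎

Theorem 11 needs no genericity of the labels. It applies to real teachers, including those with coinciding neurons and a singular Gram matrix.

For labels that are not realizable, a small amount of noise bounds the rate $1-\kappa$ from below.

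**Theorem 12 (Rates under label noise).** *Under Assumption 1, let $y$ be uniform on $B(\bar y,\varrho)\subset\mathbb C^n$ and let $\delta\in(0,1)$. For every $\alpha>0$, each of the following holds with probability at least $1-\delta$.*

*(a) The loss has a unique global minimizer on $X$. It lies in $\mathcal M$ and satisfies*
$$1-\kappa\ge\frac{\delta}{16n}\cdot\frac{\varrho}{\|\bar y\|+\varrho}.$$

*(b) For a given $R>0$, every local minimizer $z\in\mathcal M$ with $\|z-y\|\le R$ satisfies*
$$1-\kappa\ge\frac{\delta}{2\binom nk(1+R/\varrho)^{2k}\deg X}.$$

The proof is in Appendix B.

**Remark (Scope of the bounds).** Part (a) concerns the best predictor over the entire weight space, and its bound involves neither the inputs, the architecture, nor $\alpha$. Part (b) covers the limit in Theorem 9 whenever $\|z_0-y\|\le R$, but its bound is exponentially small in $k$. The degree, which also appears in Theorem 11, may be exponentially large. For tanh networks it also depends on the numerators and denominators of the inputs.

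## 5 Conclusions

We showed that the breakdown of the undamped Gauss–Newton flow on algebraic networks is a phenomenon of real weights. Complex weights make the output manifold minimal, which yields global existence, geometric convergence and an exact volume law at every output scale.

The limit is in general a complex local minimizer. The prefactors in Theorem 9 and the admissible global step size in Corollary 10 depend on the trajectory. For deep tanh networks, and for shallow ones on irrational inputs, we excluded singular Gram matrices but not poles or escape to infinity. Closing this gap is a natural next step.

## Appendix A. Omitted Proofs in Section 3

**Lemma 13.** *Let $a_1,\dots,a_r\in\mathbb R^d$ be nonzero, with $a_i\ne\pm a_j$ for $i\ne j$. Let $\theta_i\in\mathbb R^d$, and let $A$ be symmetric. If*
$$\sum_{i\le r}(\theta_i^\top x)\tanh'(a_i^\top x)+(x^\top Ax)\tanh''(a_1^\top x)=0\quad\text{for all }x,$$
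*then all $\theta_i$ and $A$ vanish.*

*Proof.* Take $u$ in the dense set where the numbers $|a_i^\top u|$ are distinct and nonzero. Put $x=su$ and continue meromorphically in $s$. Group the last term with the index $i=1$.

If some group is nonzero, choose the nonzero group with the largest $|a_i^\top u|$. At $s=\mathrm i\pi/(2a_i^\top u)$, it has a pole of order two or three, while the other nonzero groups are regular. This is impossible. Hence $\theta_i^\top u=0$ and $u^\top Au=0$ on a dense set. ∎

Any $N\le n$ linearly independent analytic functions have independent evaluation vectors for all $(x_1,\dots,x_n)$ outside a proper analytic subset. Taking $r=m$ and $A=0$ in Lemma 13 therefore proves the claim $k=p$ made in Section 2.1.

**Proof of Theorem 1.** Condition on $c_1=\dots=c_m=1$, which has probability $2^{-m}$. Let $\phi(a)\in\mathbb R^n$ be the output vector of one neuron with weight $a$. Write $w_1=a_1+h$, $w_2=a_1-h$, and $w_{i+1}=a_i$ for $i\ge2$. With $u=(a_1,\dots,a_{m-1})$,
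$$f(u,h)=\phi(a_1+h)+\phi(a_1-h)+\sum_{i=2}^{m-1}\phi(a_i)+\text{const}.$$

Fix $\bar u$ whose components satisfy the hypothesis of Lemma 13. Put $E=\partial_uf(\bar u,0)$, and let $L(A)=\sum_{l,l'}A_{ll'}\partial_l\partial_{l'}\phi(\bar a_1)$ for symmetric $A$. By the lemma and the bound on $n$, the map $(u',A')\mapsto Eu'+L(A')$ is injective for all inputs outside a proper analytic subset.

Let $\Pi$ project onto $(\operatorname{range}E)^\perp$, and put $q(h)=\Pi L(hh^\top)$. Since $\Pi L$ is injective, $\|q(h)\|$ is comparable to $\|h\|^2$. Define the open cone
$$\mathcal Y=\{y:\langle q(h),y\rangle<0\text{ for all }h\ne0\}.$$
It is nonempty because the adjoint of $\Pi L$ is onto, and so takes the value $-I$. Fix $y\in\mathcal Y$ and $\gamma>0$ with $\langle q(h),y\rangle\le-\gamma\|q(h)\|$ for all $h$. Below, the constants $C$ do not depend on $\alpha$ or on $\epsilon\in(0,1]$.

*Step 1: the Jacobian.* Let $\mathcal U=\{\|u-\bar u\|\le\epsilon,\ \|h\|\le\epsilon\}$. For a direction $(u',h')$, put $A'=hh'^\top+h'h^\top$, so that $\|A'\|_F\ge\sqrt2\|h\|\|h'\|$. Taylor's theorem gives, on $\mathcal U$,
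$$\|\mathrm Df[u',h']-Eu'-L(A')\|\le C\epsilon(\|u'\|+\|A'\|_F).\tag{4}$$
For small $\epsilon$, it follows that
$$\|u'\|+\|A'\|_F\le C\|\mathrm Df[u',h']\|.\tag{5}$$
Thus $\mathrm Df$ is injective on $\mathcal U$ exactly when $h\ne0$, and its smallest singular value is comparable to $\|h\|$.

We can write $q=Eu'+L(hh^\top)$ with $\|u'\|\le C\|q\|$. Applying (4) with $h'=h/2$ gives
$$\|Pq-q\|\le C\epsilon\|q\|.\tag{6}$$

*Step 2: the dynamics.* We have $\alpha\,\mathrm Df\,\dot w=P(y-z_t)$ and $z_0=0$. Hence $\|y-z_t\|\le\|y\|$ and $\|z_t\|\le t\|y\|$. Let $A_t=h_th_t^\top$. While the trajectory is in $\mathcal U$, (5) gives
$$\|\dot u\|+\|\dot A\|_F\le C/\alpha.\tag{7}$$
If also $t\le\epsilon$, then (4), (6) and (7) yield
$$\langle q,\dot q\rangle=\langle q,E\dot u+L(\dot A)\rangle\le\frac{\langle Pq,y-z_t\rangle+C\epsilon\|q\|}{\alpha}\le\frac{(-\gamma+C\epsilon)\|q\|}{\alpha}.$$
Fix $\epsilon$ so small that $\frac{\mathrm d}{\mathrm dt}\|q\|\le-\gamma/(2\alpha)$.

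*Step 3: the collision.* Suppose that $\|u_0-\bar u\|\le\epsilon/2$ and $0<\|h_0\|^2\le c'\min\{1,1/\alpha\}$. Put $\tau=2\alpha\|q(h_0)\|/\gamma$. Both $\tau$ and $\tau/\alpha$ are at most $Cc'$. For a small constant $c'$, we get $\tau<\epsilon$, and (7) keeps the trajectory in the interior of $\mathcal U$ until time $\min\{\tau,T\}$.

If $T>\tau$, then $q$ would vanish by time $\tau$, although $\mathrm Df$ is injective before $T$. So $T\le\tau$. By (7), $A_t$ has a limit as $t\uparrow T$. If that limit were nonzero, the trajectory would stay in a compact set on which $\mathrm Df$ is injective, and could be continued. Hence $h_t\to0$.

The Gaussian density is bounded below on $\mathcal U$, so these initializations have probability at least $c_0\min\{1,\alpha^{-d/2}\}$. ∎

## Appendix B. Omitted Proofs in Section 4

**Proof of Lemma 6.** The set $X$ is the closure of the image of an irreducible variety under a morphism of generic rank $k$. It is therefore irreducible of dimension $k$.

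*Case (b).* A dominant morphism between complex varieties of equal dimension is a finite unramified covering over a smooth dense Zariski-open subset $\mathcal M$ of the target (Hartshorne, 1977, Exercise II.3.7 and Corollary III.10.7). Apply this to $\alpha\tilde f:U\to X$. Composing with $\Gamma$ shows that $F:F^{-1}(\mathcal M)\to\mathcal M$ is a holomorphic covering.

The curve $z_t$ lifts to a curve starting at $w_0$, and the lift solves (GN). If $z_t$ converges in $\mathcal M$, the lift converges in $F^{-1}(\mathcal M)$, and $J^+$ is bounded along it.

*Case (a).* Choose a linear map $\ell:\mathbb C^n\to\mathbb C^k$ such that $\Psi=\ell\circ F$ has rank $k$ somewhere. We use the complex Sard theorem of Kurdyka et al. (2000). For a polynomial map $\Psi:\mathbb C^p\to\mathbb C^k$, it provides a proper algebraic subset $Y\subset\mathbb C^k$ containing every limit of $\Psi(w_j)$ along a sequence with
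$$(1+\|w_j\|)\,\sigma_k(\mathrm D\Psi(w_j))\to0.$$

Let $Z$ be the union of three sets: the singular locus of $X$, the set $X\cap\ell^{-1}(Y)$, and the Zariski closure of $X\setminus F(\Omega)$. The second is a proper subset of $X$ because $\Psi(\Omega)$ has nonempty interior. The third is proper by Chevalley's theorem.

We have $\sigma_k(\mathrm D\Psi)\le\|\ell\|\sigma_k(J)$. So for each compact $K\subset\mathcal M$, the Jacobian has rank $k$ on $F^{-1}(K)$ and satisfies $\|J(w)^+\|\le C_K(1+\|w\|)$ there. In particular, $F$ is a submersion over $\mathcal M$, and uniqueness of solutions gives $F(w_t)=z_t$ for $t<T$.

While $z_t\in K$,
$$\|\dot w_t\|\le C_K(1+\|w_t\|)\|\dot z_t\|.$$
By Grönwall's lemma, $w_t$ stays in a compact subset of $F^{-1}(K)\subset\Omega_k$ over any time interval on which $z_t$ lies in $K$ and has finite length. Applying this to bounded intervals gives $T=\infty$. Applying it to $[0,\infty)$ gives the last claim. ∎

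The remaining proofs use the normal bundle
$$\mathcal N=\{(z,v):z\in\mathcal M,\ v\perp\mathcal T_z\mathcal M\}$$
with the measure $\mathrm d\!\operatorname{vol}(z)\,\mathrm dv$, and the maps $\mathcal E_s(z,v)=z+sv$. As in the tube formula (see Federer, 1959), the differential of $\mathcal E_s$ in an orthonormal normal frame is block triangular, with diagonal blocks $I-sS_v$ and $sI$. By Lemma 2, its Jacobian is
$$\mathcal J_s=s^{2(n-k)}\prod_{j\le k}|1-s^2\kappa_j^2|.\tag{8}$$

**Proof of Lemma 8.** A point $z\in\mathcal M$ is critical exactly when $(z,y-z)\in\mathcal N$. By (8), it is degenerate exactly when $(z,y-z)$ is a critical point of $\mathcal E_1$. Sard's theorem gives the first claim.

The set $\mathcal N$ is semialgebraic of real dimension $2n$. Its frontier $\overline{\mathcal N}\setminus\mathcal N$ therefore has dimension less than $2n$ (Bochnak et al., 1998, Proposition 2.8.13), and the image of the frontier under $(z,v)\mapsto z+v$ is null. Take $y$ outside this image.

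For a sequence as in the lemma, $v_j=y-z_j+\operatorname{grad}g(z_j)$ is normal at $z_j$, and $(z_j,v_j)\to(z,y-z)$. By the choice of $y$, this limit is not in the frontier. It thus belongs to $\mathcal N$, and $z\in\mathcal M$. ∎

**Proof of Theorem 12.** Every local minimizer in $\mathcal M$ has $\kappa\le1$. If also $1-\kappa<\epsilon$, then (8) gives $\mathcal J_1\le1-\kappa^2\le2\epsilon$.

(a) For almost every $y$, the nearest point of $X$ is unique and lies outside $Z$ (Qi et al., 2020, Theorem 4.2). Put $R=\|\bar y\|+\varrho$. Let $\mathcal A\subset\mathcal N$ be the semialgebraic set of pairs such that $z+v\in B(\bar y,\varrho)$, the point $z$ is nearest in $X$ to $z+v$, and $1-\kappa<\epsilon$. Since $0=F(w_{\rm init})\in X$, we have $\|v\|\le R$ on $\mathcal A$.

For $0<s<1$, the point $z$ is the unique nearest point to $z+sv$. Hence $\mathcal E_s$ is injective on $\mathcal A$, with image in $B(\bar y,\varrho+(1-s)R)$.

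We now compare the Jacobians. Each factor satisfies $1-\kappa_j^2\le1-s^2\kappa_j^2$, and the factor with the largest $\kappa_j$ satisfies
$$1-\kappa^2\le\frac{2\epsilon}{1-s^2}(1-s^2\kappa^2).$$
The area formula yields
$$\mathbb P\big(y\in\mathcal E_1(\mathcal A)\big)\le\frac{\int_{\mathcal A}\mathcal J_1}{\omega_n\varrho^{2n}}\le\frac{2\epsilon}{(1-s^2)s^{2n}}\cdot\frac{\int_{\mathcal A}\mathcal J_s}{\omega_n\varrho^{2n}}\le\frac{2\epsilon}{(1-s^2)s^{2n}}\Big(1+\frac{(1-s)R}{\varrho}\Big)^{2n}.$$

Take $1-s=\varrho/(4nR)$. Then $s^{2n}\ge\frac12$, $1-s^2\ge\frac74(1-s)$, and the last factor is at most $\exp(1/2)$. The probability is thus at most $16\epsilon nR/\varrho$. Choose $\epsilon=\delta\varrho/(16nR)$.

(b) Now let $\mathcal A$ consist of the pairs with $z+v\in B(\bar y,\varrho)$, $\|v\|\le R$ and $1-\epsilon<\kappa\le1$. Their base points lie in $X\cap B(\bar y,R+\varrho)$. Each fiber lies in a ball of radius $\varrho$ in the normal space. Therefore
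$$\mathbb P\big(y\in\mathcal E_1(\mathcal A)\big)\le\frac{2\epsilon\,\deg(X)\,\omega_k(R+\varrho)^{2k}\,\omega_{n-k}\varrho^{2(n-k)}}{\omega_n\varrho^{2n}}=2\epsilon\binom nk\Big(1+\frac R\varrho\Big)^{2k}\deg X.$$
Choose $\epsilon$ so that the right side equals $\delta$. ∎

## References

- M. Aizenman. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45, 1978.
- A. Andreotti and T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.* 69, 1959.
- M. Arbel, R. Menegaux and P. Wolinski. Rethinking Gauss-Newton for learning over-parameterized models. *NeurIPS*, 2023.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- H. G. Bock, E. Kostina and J. P. Schlöder. On the role of natural level functions to achieve global convergence for damped Newton methods. In *System Modelling and Optimization*, 2000.
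- J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
- S. Cayci. A Riemannian optimization perspective of the Gauss-Newton method for feedforward neural networks. arXiv:2412.14031, 2024.
- E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.
- J.-P. Dedieu and M. Shub. Newton's method for overdetermined systems of equations. *Math. Comp.* 69, 2000.
- H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- A. Gracyk. Kähler landscapes for complex neural network descents and guarantees. arXiv:2608.19584, 2026.
- R. Hartshorne. *Algebraic Geometry*. Springer, 1977.
- M. W. Hirsch and S. Smale. On algorithms for solving $f(x)=0$. *Comm. Pure Appl. Math.* 32, 1979.
- K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56, 2000.
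- T. Nitta. Local minima in hierarchical structures of complex-valued neural networks. *Neural Networks* 43, 2013.
- Y. Qi, M. Michałek and L.-H. Lim. Complex best $r$-term approximations almost always exist in finite dimensions. *Appl. Comput. Harmon. Anal.* 49, 2020. arXiv:1711.11269.
- H. Ramsin and P.-Å. Wedin. A comparison of some algorithms for the nonlinear least squares problem. *BIT* 17, 1977.
- M. K. Transtrum, B. B. Machta and J. P. Sethna. Geometry of nonlinear least squares with applications to sloppy models and optimization. *Phys. Rev. E* 83, 2011.
- Z. Zeng. Computing multiple roots of inexact polynomials. *Math. Comp.* 74, 2005.
- S. Zheng, Y. Wang and H. Yang. Global convergence and error propagation in neural gradient flows: a Riemannian optimization framework. arXiv:2605.27779, 2026.
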